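\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\gm}{\prob{Gerrymandering}}
\newcommand{\wgm}{\prob{Weighted Gerrymandering}}
\newcommand{\uwgm}{\prob{Unit Weight Gerrymandering}}
\newcommand{\cover}[1]{\prob{$#1$-Cover}}
\newcommand{\vsum}{\prob{Vector Sum}}
\newcommand{\ssum}{\prob{Subset Sum}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\problembox}[3]{\medskip\noindent\fbox{\parbox{0.97\linewidth}{\prob{#1}\\ \textbf{Input:} #2\\ \textbf{Problem:} #3}}\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fine-Grained Complexity of Gerrymandering on Trees}
\author{Claude}
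\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\gm{} asks whether an $n$-vertex graph can be cut into $k$ connected districts so that one of $c$ candidates takes more districts than any rival.
Fraser, Lavallee, and Sullivan (SAGT 2023) solve it, given a tie-breaking rule, in time $2.619^k n^{3\ell}(n+c)^{O(1)}$ on trees with $\ell$ leaves.
We study how far this can be improved when ties are broken by a priority order.

Fix $\ell\ge2$, and disregard factors that depend only on $k$ or are polynomial in $c$ and the bit length of the weights, with degree depending on $\ell$.
We lower the exponent of $n$ to $\ell$.
We then prove, with no complexity assumption, that the optimal exponent is at least that of \prob{$\ell$-Orthogonal Vectors} and at most one larger.
For $\ell\ge3$, one of these exponents is below $\ell$ if and only if the other is.
The lower bound holds with unit weights on subdivided stars and $k=\ell+3$.

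We also prove that the number of candidates can replace neither $k$ nor $\ell$.
With unit weights, the problem is W[1]-hard on paths with respect to $c$, and on subdivided stars with respect to $k+\ell+c$.
For unit weights and fixed $c$, dynamic programming takes time $n^{c+O(1)}$ on paths and $n^{2c+O(1)}$ on trees.
Both are optimal up to the additive constants, unless \ssum{} with $m$ numbers and target $T$ is solvable in time $T^{1-\delta}m^{O(1)}$ for some $\delta>0$.
\end{abstract}

\section{Introduction}

When representatives are elected by district, whoever draws the boundaries can influence the outcome without changing a single vote.
Cohen-Zemach et al.~\cite{cohen} and Ito et al.~\cite{ito} model this with a graph of voters that must be divided into $k$ connected districts.
In the \gm{} problem of Ito et al., a preferred candidate must take more districts than each of the other $c-1$ candidates.

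The problem is already difficult on very simple graphs.
Bentert et al.~\cite{bentert} proved NP-hardness on paths with unit weights.
For constant $c$, Ito et al.\ gave a polynomial algorithm on paths and a pseudo-polynomial one on trees, which Dippel et al.~\cite{dippel} extended to bounded treewidth.
Gupta et al.~\cite{gupta} showed that paths are fixed parameter tractable (FPT) in $k$ when ties are broken, and asked whether they are FPT in $c$.
For a related fair districting problem, Boehmer et al.~\cite{boehmer} proved W[1]-hardness on trees with respect to $k+c$, although that problem is polynomial on trees with a bounded number of leaves.

Fraser, Lavallee, and Sullivan~\cite{fls} measured the distance between paths and trees by the number of leaves $\ell$.
They gave an algorithm with running time $2.619^k n^{3\ell}(n+c)^{O(1)}$, and proved W[2]-hardness with respect to $k+\ell$ by a reduction from \prob{Set Cover}.
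These results leave the correct exponent of $n$ open.
They also concern different treatments of ties: the algorithm breaks ties, while the reduction needs one district to count for many tied candidates.
Finally, the reduction uses one candidate per element, so it says nothing about elections with few candidates.

In this paper, we address these three points.
Let $\alpha(\ell)$ be the optimal exponent for choosing one set from each of $\ell$ families so as to cover a small universe; this is the \prob{$\ell$-Orthogonal Vectors} problem.
Let $\gamma(\ell)$ be the optimal exponent of $n$ for \wgm{} on trees with $\ell$ leaves, with ties broken by a priority order.
In $\gamma(\ell)$ we disregard factors that depend only on $k$ or are polynomial in $c$ and the bit length of the weights (see Definition~\ref{def:exp}).
We prove that for all $\ell\ge2$,
\[
\alpha(\ell)\ \le\ \gamma(\ell)\ \le\ \max\{\alpha(\ell),\ 1+\alpha(\lfloor \ell/2\rfloor)\}\ \le\ \ell .
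\]
The lower bound needs only unit weights and subdivided stars.
The upper bound shows that the reduction from \prob{Set Cover} can essentially be reversed, even for arbitrary trees and large weights.

We then turn to the number of candidates.
We prove that \uwgm{} is W[1]-hard on paths with respect to $c$, which answers the question of Gupta et al.\ negatively unless FPT $=$ W[1].
On subdivided stars, it is W[1]-hard even with respect to $k+\ell+c$.
For fixed $c$, we show that running time $O(n^{c-5-\varepsilon})$ on paths ($c\ge7$) or $O(n^{2c-14-\varepsilon})$ on subdivided stars ($c\ge8$) would give a $T^{1-\delta}m^{O(1)}$ algorithm for \ssum{}.
Dynamic programming attains the exponents $c+O(1)$ and $2c+O(1)$.
Thus, unless such an algorithm for \ssum{} exists, one vertex of high degree roughly doubles the exponent.

Bounds of this kind used to be based on the Strong Exponential Time Hypothesis, which has recently been reported to be false (see the discussion in~\cite{cmz}).
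We do not use it.
All our hardness results are unconditional reductions, and they become numerical lower bounds only to the extent that their source problems are hard.

\section{Preliminaries}

A \emph{district-partition} of a graph divides its vertices into nonempty connected sets, called \emph{districts}.
Each vertex $v$ has a vector $w(v)\in\mathbb N^C$ of votes for the candidates in $C$, and $w(D)=\sum_{v\in D}w(v)$.
A candidate \emph{leads} $D$ if nobody has more votes in $D$, and \emph{wins} $D$ if it is the only leader.
Given a priority order on $C$, we \emph{award} $D$ to its first leader, who thereby receives a \emph{seat}.

\problembox{Weighted Gerrymandering}
{A graph $G$, an ordered set $C$ of candidates, vote vectors $w$, a preferred candidate $p$, and an integer $k$.}
{Is there a district-partition with $k$ districts in which $p$ receives more seats than every other candidate?}

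In \gm{}, each vertex supports one candidate.
In \uwgm{}, each vertex casts exactly one vote.
We write $n=|V(G)|$ and $c=|C|$, and we let $B$ be the bit length of $n$ plus the total number of votes.

The version without tie-breaking in~\cite{ito,fls} asks that $p$ win more districts than any other candidate leads.
A solution of that version is also a solution of ours, and the converse holds for partitions with no tied district.
Each reduction below maps YES-instances to instances that have a solution with no tied district.
Hence \emph{all our hardness results hold for both versions}.
Our algorithms are for the version with tie-breaking.

\problembox{$\ell$-Cover}
{Families $\F_1,\dots,\F_\ell$, each of at most $N$ subsets of a $d$-element set $U$.}
{Are there $S_1\in\F_1,\dots,S_\ell\in\F_\ell$ with $S_1\cup\dots\cup S_\ell=U$?}

Complementing the sets turns this into \prob{$\ell$-Orthogonal Vectors}.

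\begin{definition}\label{def:exp}
Fix $\ell$.
Let $\alpha(\ell)$ be the infimum of all $a\ge1$ such that \cover{\ell} is solvable in time $N^a d^{O(1)}$.
Let $\gamma(\ell)$ be the infimum of all $a\ge1$ such that \wgm{} on trees with at most $\ell$ leaves is solvable in time $f(k)\,n^a(cB)^{O(1)}$ for some function $f$.
Define $\gamma_1(\ell)$ likewise for \uwgm{} on subdivided stars.
The hidden constants may depend on $\ell$ and $a$.
\end{definition}

Clearly $\gamma_1(\ell)\le\gamma(\ell)$ and $\alpha(\ell)\le\ell$.
Adding the family $\{\emptyset\}$ shows that $\alpha$ is nondecreasing.
The \prob{$\ell$-Orthogonal Vectors} hypothesis is the statement $\alpha(\ell)=\ell$.

\ssum{} asks whether some of $m$ given positive integers add up to $T$.
It is solvable in time $\tilde O(m+T)$ by a randomized algorithm~\cite{bringmann}, and we know of no algorithm running in time $T^{1-\delta}m^{O(1)}$ with $\delta>0$.
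For background on parameterized complexity, see~\cite{cygan}.

We describe unit-weight paths by words over $C$, and we read the branches of a subdivided star outward from its root $r$.
A set of candidates inside a word stands for its members, once each, in any order.
The \emph{root district} is the one containing $r$.
In every construction, a candidate $z$ comes first in the priority order and $p$ comes last.
So $z$ is awarded every district it leads, and $p$ is awarded only those it wins.

\section{Hardness in Trees with Few Leaves}

In this section, we reduce \cover{\ell} to \uwgm{} on subdivided stars with exactly $\ell$ leaves.
As in~\cite{fls}, the point where the root district ends on a branch selects a set.
There, ties are used to keep all element candidates from leading the root district.
We instead force $p$ itself to win it.

\begin{definition}\label{def:leaf}
Let $\ell\ge2$, and let $(U,\F_1,\dots,\F_\ell)$ be an instance of \cover{\ell} with $U$ and all $\F_i$ nonempty.
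Put $A=U\times[\ell]$, $A_i=U\times\{i\}$, and $\hat S=S\times[\ell]$ for $S\subseteq U$.
The candidates are $p$, $z$, $b_1,\dots,b_\ell$, and the members of $A$.
Set $k=\ell+3$.
The root votes for $p$, and branch $i$ is
\[
A_i\ \prod_{S\in\F_i}\bigl(p\ (A\setminus\hat S)\ z\ \hat S\ b_i\bigr)\ (z\ b_i).
\]
Branch $1$ is extended by $(p\ z)$.
The parenthesized words are \emph{blocks}, those in the product are \emph{set blocks}, and $A_i$ is the \emph{initial run}.
\end{definition}

There are many votes for $p$ on the branches, but a seat gained from them always costs a seat for $z$.
Call an edge \emph{early} if it lies between the $p$ and the $z$ of a single block.
The \emph{first cut} of a branch is the edge at which the root district ends, if there is one.

\begin{observation}\label{obs:early}
In any district-partition, the non-root districts of a branch give $z$ at least as many seats as $p$, and strictly more if the first cut is early.
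\end{observation}

\begin{proof}
Say that a non-root district \emph{starts early} or \emph{ends early} if the edge entering or leaving it is early.
If it starts early, each of its $p$-votes is preceded in the district by a distinct $z$-vote.
If it does not end early, each is followed by a distinct $z$-vote.
So a district awarded to $p$ does not start early, and it ends early.

A district that starts early but does not end early contains the $z$ of every block it meets.
Nobody has two votes in a block, so such a district is awarded to $z$.
The last district of the branch does not end early.
Hence changes from early to non-early boundaries are at least as numerous as changes in the other direction, and more numerous if the first cut is early.
\end{proof}

\begin{theorem}\label{thm:leaf}
For every $\ell\ge2$, we have $\alpha(\ell)\le\gamma_1(\ell)$, and the reduction uses only $k=\ell+3$ districts.
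Moreover, \uwgm{} on subdivided stars is W[2]-hard with respect to $k+\ell$, also with tie-breaking.
\end{theorem}

\begin{proof}
The instance of Definition~\ref{def:leaf} has $n=O(\ell^2Nd)$ and $c=O(\ell d)$, and it can be built in near-linear time.
\prob{Set Cover} is the case $\F_1=\dots=\F_\ell$ and is W[2]-hard with respect to $\ell$~\cite{cygan}.
So both claims follow once we show that the two instances are equivalent.

First, let $S_1,\dots,S_\ell$ cover $U$.
Cut branch $i$ immediately after the $z$ in the block of $S_i$, and make the last two vertices of branch $1$ singletons.
This gives $\ell+3$ districts.
If $h$ set blocks follow the cut on branch $i$, then the district after that cut has $h+2$ votes for $b_i$ and at most $h+1$ for anyone else.
In the root district, $p$ has more votes than $z$ and each $b_i$.
Its margin over $(e,i)\in A$ is $|\{j:e\in S_j\}|\ge1$.
Thus no district is tied, $p$ has two seats, and nobody else has more than one.

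Now, consider any solution, with root district $R$.
By Observation~\ref{obs:early}, $p$ wins $R$, no first cut is early, and each branch gives equally many seats to $p$ and $z$.
Each branch therefore contributes at least as many $z$-votes as $p$-votes to $R$.
It contributes strictly more if $R$ reaches the block $(z\ b_i)$.
Since $p$ beats $z$ in $R$, this never happens.
In particular, every branch contains one of the $\ell+2$ non-root districts.

We claim that $R$ contains the initial run of some branch $i$.
Suppose that a branch $i$ has just one non-root district $D$.
Then $D$ does not end early, so it is not awarded to $p$, and hence not to $z$.
If $D$ met the initial run, it would contain every block, and $z$ would lead it.
So the claim holds in this case.

Otherwise $2\ell\le\ell+2$, so $\ell=2$ and each branch has exactly two non-root districts.
Candidate $p$ needs a second seat, from a district $D$ on some branch $i$.
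As $D$ ends early, it is the first non-root district of its branch.
Suppose that $D$ contains a vertex $a$ of the initial run and $h$ votes for $p$.
Then it contains at least $h-1$ complete set blocks, and hence at least $h$ votes for $a$.
This is impossible, and the claim follows.

Let $S_j$ be the set of the last set block that $R$ meets on branch $j$, or any member of $\F_j$ if there is none.
In a set block that it meets, $R$ extends at least to the $z$.
For $e\in U$, compare $p$ with $(e,i)$ in $R$.
The root and the initial run $A_i$ cancel, as do the two votes in each complete set block.
The last block met on branch $j$ can favor $p$ only if $e\in S_j$.
Since $p$ wins $R$, the sets $S_j$ cover $U$.
\end{proof}

\section{W[1]-Hardness in Paths with Few Candidates}\label{sec:paths}

In this section, we store large numbers in the seat totals of a few candidates.
The tools developed here are used again in Section~\ref{sec:stars}.
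We start from the following problem.

\problembox{Vector Sum}
{$m$ lists of at most $N$ vectors in $\{0,\dots,M\}^d$, each containing $\mathbf 0$, and a target $\tau\in\{0,\dots,mM\}^d$.}
{Can one vector be chosen from each list so that the sum is $\tau$?}

Both reductions in the next observation are standard.

\begin{observation}\label{obs:source}
\vsum{} is W[1]-hard with respect to $d+m$ when $M$ is given in unary.
For fixed $d$, \ssum{} reduces to $m^{O(1)}$ instances of \vsum{} with $m$ lists, $N=2$, and $M=O(T^{1/d})$.
\end{observation}

\begin{proof}
Take an instance of \prob{Multicolored Clique}~\cite{cygan} with vertices $1,\dots,M$.
Use one coordinate, with target $M+1$, for each ordered pair of distinct colors.
In the list of color $i$, vertex $x$ has entry $x$ in all coordinates $(i,j)$.
In the list of colors $\{i,j\}$, an edge from $x$ of color $i$ to $y$ of color $j$ has entries $M+1-x$ at $(i,j)$ and $M+1-y$ at $(j,i)$.
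All other entries are zero, and we add $\mathbf 0$ to each list.
Every coordinate needs both of its possible contributions, so solutions correspond to cliques.

For \ssum{}, discard numbers exceeding $T$ and write the rest with $d$ digits in base $M=\lfloor T^{1/d}\rfloor+1$.
Each list consists of $\mathbf 0$ and one digit vector.
Try all $\tau\in\{0,\dots,mM\}^d$ with $\sum_i\tau_iM^{i-1}=T$.
Given the earlier entries, each $\tau_i$ is determined modulo $M$, so there are at most $(m+1)^d$ such targets.
\end{proof}

Next, we replace choices from lists by choices of prefixes.
For a tuple of prefixes, let $n_x$ be the total number of occurrences of the letter $x$ in them.

\begin{lemma}\label{lem:words}
Given an instance of \vsum{}, put $t=m+1$ and $s=d+2$.
One can construct words $W_1,\dots,W_t$ of total length $\Lambda=O(d^2t^2NM)$ over an alphabet $\Sigma$ of size $s$, and a vector $\theta\in\mathbb N^\Sigma$, such that the following are equivalent.
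\begin{enumerate}
\item The instance is a YES-instance.
\item Some prefixes of $W_1,\dots,W_t$ satisfy $n_x=\theta_x$ for all $x\in\Sigma$.
\item Some prefixes of $W_1,\dots,W_t$ satisfy $|n_x-\theta_x|<100st$ for all $x\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=mN$, and add a list of $J+1$ zero vectors.
The letters are $1,\dots,d$ and two brackets $\triangleleft,\triangleright$.
For a list $v_0=\mathbf 0,v_1,v_2,\dots$, concatenate for $j=1,2,\dots$ the pieces
\[
\triangleleft\ 1^{M+v_j[1]-v_{j-1}[1]}\cdots d^{\,M+v_j[d]-v_{j-1}[d]}\ \triangleright .
\]
The first $j$ pieces contain the letter $i$ exactly $v_j[i]+jM$ times.
Let $\theta'_i=\tau_i+JM$ and $\theta'_\triangleleft=\theta'_\triangleright=J$.
Prefixes with counts $\theta'$ have equally many brackets of each kind, so each of them ends between pieces.
They contain $J$ pieces in total, and therefore select vectors with sum $\tau$.
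Conversely, a solution gives such prefixes, with the added list bringing the number of pieces up to $J$.

Now replace every letter by a run of $\lambda=100st$ copies, and put $\theta=\lambda\theta'$.
Then (1) implies (2), and (2) implies (3).
Assume (3).
Let $F_x$ count the complete runs of $x$ in the prefixes, and let $P_x$ count the prefixes ending strictly inside a run of $x$.
Then $\lambda F_x\le n_x\le\lambda(F_x+P_x)$, which gives $F_x\le\theta'_x\le F_x+P_x$.
Complete $\theta'_x-F_x$ of these partial runs and drop the others.
Doing so for every $x$ yields prefixes of the original words with counts $\theta'$, which proves (1).
\end{proof}

Write $\#_x$ for the total number of occurrences of $x$ in $W_1,\dots,W_t$, and $|\theta|=\sum_x\theta_x$.
We assume $\theta_x\le\#_x$, since otherwise the answer is NO.

Our main gadget is a path that can be divided in only one way without giving $z$ a seat.

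\begin{definition}
For distinct $a,v\notin\{p,z\}$, the words
\[
[a]=a\,a\,z\,z\,z\,a\,a\qquad\text{and}\qquad[v,a]=v\,a\,v\,z\,z\,z\,v\,v
\]
are \emph{tiles}; they are won by $a$ and $v$ respectively.
A \emph{chain} is a concatenation of tiles in which consecutive tiles share no candidate except $z$.
\end{definition}

\begin{lemma}\label{lem:rigid}
Remove a prefix from a chain, and call the tiles contained in that prefix \emph{absorbed}.
Divide the rest into districts, none led by $z$.
Then each candidate's number of seats differs by at most $16$ from the number of unabsorbed tiles it wins.
If the prefix is empty, the districts are exactly the tiles.
\end{lemma}

\begin{proof}
Call a maximal $z$-free stretch of the chain a \emph{gap}.
Nobody has more than two votes in a gap.
Let $D$ be a district containing the middle $z$ of a tile, and suppose that it meets $g$ gaps.
If $g=0$, then $z$ leads $D$.
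If $g=1$, then $z$ has at least two votes and again leads $D$.
If $g\ge3$, then $z$ has at least $3(g-1)\ge2g$ votes and leads $D$ as well.

So $g=2$.
Then $z$ has exactly three votes, and some candidate has two votes on each side of them.
On either side, these two votes include the outermost vertex of the tile or lie beyond it.
Hence $D$ contains the whole tile and no other $z$.

If the prefix is empty, the districts are therefore the tiles.
In general, the argument applies to every unabsorbed tile but possibly the first, so every unabsorbed tile after the first two is a district.
Those two tiles have at most $16$ vertices together.
\end{proof}

Chains allow us to prescribe the number of seats of every candidate.
Let $H$ be a unit-weight tree, and let \emph{quotas} $\sigma_x\in\mathbb N$, not all zero, be given for $x\ne p$.
A district-partition of $H$ \emph{meets the quotas} if all $p$-vertices are singletons and each $x\ne p$ receives exactly $\sigma_x$ seats.

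\begin{lemma}\label{lem:quota}
Let $c\ge5$ and $K=2\max_x\sigma_x$.
Suppose that $H$ has exactly $\sigma_z$ vertices voting for $p$, and that $z$ receives at least $\sigma_z$ seats whenever these are all singletons.
Then one can attach a path of length $O(cK)$ to any vertex of $H$ so that the resulting instance with $k=cK+1$ has a solution if and only if some partition of $H$ meets the quotas.
If that partition has no tied district, neither does the solution.
\end{lemma}

\begin{proof}
Let $P$ be a chain with $K-\sigma_x$ tiles $[x]$ for each $x\notin\{p,z\}$.
There are at least three such candidates, each with between $K/2$ and $K$ tiles.
So none has more than half of the tiles, and the tiles can be ordered with no two equal neighbors.
Attach the path $p\,(z\,p)^{K-\sigma_z}P$.

Given a partition of $H$ that meets the quotas, add the tiles of $P$ and make the other new vertices singletons.
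Then $p$ has $K+1$ seats and everyone else has $K$.

Conversely, in a solution with $cK+1$ districts, $p$ needs at least $K+1$ seats.
It has only $K+1$ votes and loses ties, so all its vertices are singletons.
Each other candidate has at most $K$ seats, and therefore exactly $K$.
Candidate $z$ receives $K-\sigma_z$ seats between the new $p$-vertices and at least $\sigma_z$ in $H$.
So it receives exactly $\sigma_z$ in $H$ and leads no district of $P$.
By Lemma~\ref{lem:rigid}, $P$ is divided into its tiles, and the partition of $H$ meets the quotas.
\end{proof}

\begin{definition}\label{def:path}
Given the words of Lemma~\ref{lem:words}, let $C=\Sigma\cup\{p,z,u\}$, so that $c=d+5$.
Obtain a chain $X_i$ from $W_i$ by replacing each letter $x$ with $[x][u]$.
Let $H$ be the path
\[
p\ z^{|X_1|+1}X_1\ \ p\ z^{|X_2|+1}X_2\ \cdots\ p\ z^{|X_t|+1}X_t .
\]
The quotas are $\sigma_z=t$, $\sigma_u=\Lambda-|\theta|$, and $\sigma_x=\#_x-\theta_x$ for $x\in\Sigma$.
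Apply Lemma~\ref{lem:quota} at the last vertex of $H$.
\end{definition}

When the $p$-vertices are singletons, $z$ wins the first district of each \emph{region} $z^{|X_i|+1}X_i$.
So the hypothesis of Lemma~\ref{lem:quota} holds.
These $t$ districts play the role of root districts, each absorbing a prefix of its chain.

\begin{theorem}\label{thm:path}
\uwgm{} on paths is W[1]-hard with respect to $c$.
If it is solvable in time $O(n^{c-5-\varepsilon})$ for some fixed $c\ge7$ and $\varepsilon>0$, then \ssum{} is solvable in time $T^{1-\delta}m^{O(1)}$ for some $\delta>0$.
\end{theorem}

\begin{proof}
First, take prefixes with counts $\theta$.
Let the first district of each region consist of its leading $z$'s and the tiles encoding the chosen prefix.
Make every other tile a district, and every $p$-vertex a singleton.
This meets the quotas without ties.

Now, take a partition that meets the quotas.
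The first district of each region is the only one there that $z$ leads.
We may assume that it contains all the leading $z$'s.
Indeed, any that it misses lie in the next district, which also has other votes, and moving them changes no award.
Choose as the prefix of $W_i$ the letters $x$ whose tile $[x]$ is absorbed.
By Lemma~\ref{lem:rigid}, $x$ receives a number of seats within $16t$ of $\#_x-n_x$.
Hence $|n_x-\theta_x|\le16t$, and Lemma~\ref{lem:words} shows that the \vsum{} instance is a YES-instance.

The path has $O(c\Lambda)$ vertices, so W[1]-hardness follows from Observation~\ref{obs:source}.
For the second claim, take $d=c-5\ge2$ and assume without loss of generality that $\varepsilon\le1$.
The same observation produces $m^{O(1)}$ paths with $n\le T^{1/d}m^{O(1)}$, each built in near-linear time.
Solving them all takes time $\tilde O(T^{1-\varepsilon/d})\,m^{O(1)}$.
\end{proof}

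\section{W[1]-Hardness in Subdivided Stars with Few Candidates}\label{sec:stars}

In this section, we store numbers in the vote totals of the root district.
Doing this instead of using seat totals keeps $k$ small.
Doing both lets each candidate carry two numbers.

We use two further candidates $y$ and $q$, with $q$ immediately before $p$ in the priority order.
The root votes for $q$, no vertex of $H$ votes for $p$, and the quotas include $\sigma_z=\sigma_y=0$ and $\sigma_q=1$.
Thus the hypothesis of Lemma~\ref{lem:quota} holds, and we apply that lemma at the root.

\begin{observation}\label{obs:anchor}
Given integers $\mu_x$ for $x\notin\{p,q\}$, let $\mu=\max\{1,\max_x|\mu_x|\}$.
There are two \emph{anchor} branches with $O(c\mu)$ vertices which, together with the root, give $q$ exactly $\mu_x$ more votes than each such $x$.
In every partition that meets the quotas, both anchors lie in the root district.
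\end{observation}

\begin{proof}
Use $5\mu$ votes for $q$, including the root, and $5\mu-\mu_x$ votes for $x$.
Put all votes for $z$ at the end of the first anchor and all votes for $y$ at the end of the second.
Split the votes of every other candidate as evenly as possible between the anchors, so that each anchor gets at most $3\mu$ of them.
Since $z$ and $y$ have at least $4\mu$ votes each, every nonempty suffix of an anchor is won by $z$ or $y$.
Their quotas are zero, so neither anchor can be cut.
\end{proof}

\begin{theorem}\label{thm:all}
\uwgm{} on subdivided stars is W[1]-hard with respect to $k+\ell+c$.
\end{theorem}

\begin{proof}
Given the words of Lemma~\ref{lem:words}, let $C=\Sigma\cup\{p,z,y,q,u\}$.
To form branch $i$, replace each letter $x$ of $W_i$ with the word $x\,\Sigma\,q$.
Then append enough votes for $u$ to outnumber the rest of the branch.
Add anchors with $\mu_x=\theta_x+1$ for $x\in\Sigma$, $\mu_z=1-|\theta|$, $\mu_y=1$, and $\mu_u$ one more than the total length of the $t$ branches.
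Set $\sigma_u=t$ and $\sigma_x=0$ for $x\in\Sigma$.
Lemma~\ref{lem:quota} gives an instance of polynomial size with $c=d+7$, $\ell=t+3$, and $k=2ct+1$.

First, take prefixes with counts $\theta$, and cut each of the $t$ branches after the encoding of its prefix.
Then $q$ wins the root district and $u$ wins the other $t$ districts, so the quotas are met without ties.

Now, take a partition that meets the quotas.
The root district contains the anchors, and it is awarded to $q$ or $u$.
By the choice of $\mu_u$, it is awarded to $q$, who must then strictly beat $z$ and all of $\Sigma$.
Choose as prefixes the letters whose whole encoding lies in the root district.
A partial encoding contains no vote for $q$.
So beating $x$ gives $n_x\le\theta_x$, and beating $z$ gives $\sum_xn_x\ge|\theta|$.
Hence $n_x=\theta_x$ for all $x$.
Lemma~\ref{lem:words} and Observation~\ref{obs:source} complete the proof.
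\end{proof}

For the second construction, we split the alphabet in half.
Seats count the letters of one half, and votes in the root district count those of the other.

\begin{definition}\label{def:double}
Let $d$ be even, and write the alphabet of Lemma~\ref{lem:words} as $\Sigma=A\cup\{a':a\in A\}$ with $|A|=s/2$.
Let $C=A\cup\{p,z,y,q,u,v\}$, so that $d=2c-14$.
Branch $i$ is the chain obtained from $W_i$ by replacing $a$ with $[a][u]$ and $a'$ with $[v,a][u]$.
Add anchors with $\mu_a=4\theta_a+\theta_{a'}+1$ for $a\in A$.
Each remaining $\mu_x$ is one more than the total length of the chains.
The remaining quotas are
\[
\sigma_a=\#_a-\theta_a\quad(a\in A),\qquad
\sigma_v=\sum_{a\in A}(\#_{a'}-\theta_{a'}),\qquad
\sigma_u=\Lambda-|\theta| .
\]
\end{definition}

\begin{theorem}\label{thm:double}
If \uwgm{} on subdivided stars is solvable in time $O(n^{2c-14-\varepsilon})$ for some fixed $c\ge8$ and $\varepsilon>0$, then \ssum{} is solvable in time $T^{1-\delta}m^{O(1)}$ for some $\delta>0$.
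\end{theorem}

\begin{proof}
First, take prefixes with counts $\theta$.
Put their encodings and the anchors in the root district, and make every other tile a district.
The chains contribute $4\theta_a+\theta_{a'}$ votes for $a$ to the root district, so $q$ wins it.
The quotas are met without ties.

Now, take a partition that meets the quotas.
All of $q$'s votes in $H$ lie in the root district.
So that district is awarded to $q$, who strictly beats every $a\in A$ there.
Choose as prefixes the letters whose first tile is absorbed by the root district.
Applying Lemma~\ref{lem:rigid} to the seats of $a$ and $v$ gives
\[
|n_a-\theta_a|\le16t\qquad\text{and}\qquad\sum_{a\in A}(n_{a'}-\theta_{a'})\ge-16t .
\]
Since $q$ beats $a$, we also have $4n_a+n_{a'}\le4\theta_a+\theta_{a'}$, and so $n_{a'}-\theta_{a'}\le64t$.
Combining these upper bounds with the bound on the sum gives
\[
n_{a'}-\theta_{a'}\ \ge\ -16t-64t(s/2-1)\ \ge\ -32st .
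\]
Thus condition (3) of Lemma~\ref{lem:words} holds.

The final tree has $O(c\Lambda)$ vertices.
The running time analysis in Theorem~\ref{thm:path} now applies with $d=2c-14\ge2$.
\end{proof}

\section{Matching Algorithms in Trees}

In this section, we give upper bounds to complement Theorems~\ref{thm:leaf}, \ref{thm:path}, and~\ref{thm:double}.
For the last two, it suffices to implement dynamic programs like those of Ito et al.~\cite{ito} efficiently.

\begin{observation}\label{obs:dp}
For fixed $c$, \uwgm{} is solvable in time $\tilde O(n^{c+2})$ on paths and $\tilde O(n^{2c+1})$ on trees.
\end{observation}

\begin{proof}
On a path, compute the attainable seat vectors of each prefix by trying every last district.
There are $O(n^2)$ transitions and $O(n^c)$ vectors.

On a rooted tree, let $Q_v\subseteq\{0,\dots,n\}^{2c}$ contain a pair for each partition of the subtree of $v$.
The pair consists of the seat vector of the districts avoiding $v$ and the vote vector of the district containing $v$.
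Obtain $Q'_v$ from $Q_v$ by adding, for each pair, the pair in which that district has been awarded and the vote vector reset to zero.
Then $Q_v$ is the sumset of $\{(\mathbf0,w(v))\}$ and the sets $Q'_u$ of the children $u$ of $v$.
There are $O(n)$ sumsets of two sets to compute, each in time $\tilde O(n^{2c})$ by the fast Fourier transform.
The answer can be read from $Q'_v$ at the root.
\end{proof}

To match Theorem~\ref{thm:leaf}, we must express comparisons of large vote totals as covering constraints.
We combine two known devices: replacing an inequality by tests on leading bits~\cite{vw,nederlof}, and hashing modulo a small prime.

\begin{lemma}\label{lem:sums}
Fix $j\ge1$.
Suppose that we are given $j$ lists of at most $n$ vectors in $\mathbb Z^c$, with entries of absolute value at most $2^B$.
Deciding whether one vector from each list can be chosen with a coordinatewise nonnegative sum reduces, in time $n(cB)^{O(j)}$, to $(cB)^{O(1)}$ instances of \cover{j} with $N\le n$ and $d\le(cB)^{O(j)}$.
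\end{lemma}

\begin{proof}
Let $x_1,\dots,x_j$ be the chosen entries in one coordinate, and put $s_h=\sum_i\lfloor x_i/2^h\rfloor$ for $0\le h\le B$.
We claim that $s_0<0$ if and only if
\[
-j\le s_0\le-1\qquad\text{or}\qquad-2j\le s_h\le-j\ \text{ for some }h .
\]
If $s_h\le-j$, then $s_0\le2^hs_h+j(2^h-1)<0$.
Conversely, if $s_0<-j$, take the largest $h$ with $s_h\le-j$.
Either $h=B$ and $s_h=-j$, or $s_h\ge2s_{h+1}>-2j$.
This proves the claim.

Nonnegativity in all coordinates is therefore a conjunction of $O(cB)$ tests of the form $s_h\ne\beta$.
For a choice passing all tests, the numbers $s_h-\beta$ are nonzero and have $O(cB^2)$ prime divisors altogether.
So, for one of the first $O(cB^2)$ primes $\pi$, all tests are passed modulo $\pi$.
Conversely, a test passed modulo $\pi$ is passed over the integers.

For each of these primes, create an element for every test $s_h\ne\beta$ and every tuple of residues $(\rho_1,\dots,\rho_j)$ with $\sum_i\rho_i\equiv\beta\pmod\pi$.
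A vector in list $i$ covers this element if its summand $\lfloor x_i/2^h\rfloor$ is not congruent to $\rho_i$.
A choice leaves an element uncovered exactly when it fails a test modulo $\pi$.
There are $O(cB\pi^{j-1})$ elements.
\end{proof}

We now describe the districts of a tree $G$ with at most $\ell$ leaves and at least two vertices.
Call the leaves and the vertices of degree at least three \emph{nodes}; there are at most $2\ell$ of them.
As in~\cite{fls}, a \emph{segment} is a path between two nodes with no node in its interior.
For a directed edge $e$, let $G_e$ be the component of $G-e$ containing its head.
The \emph{boundary} $\partial D$ of a district consists of the edges leaving $D$, directed outward.
Each $G_e$ contains a leaf of $G$, so $|\partial D|\le\ell$.
Also,
\begin{equation}\label{eq:votes}
w(D)=w(G)-\sum_{e\in\partial D}w(G_e).
\end{equation}

A district with no node lies inside a segment and has two boundary edges.
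Any other district has a \emph{type}, namely the set $X$ of nodes it contains.
Call a segment with exactly one end in $X$ an \emph{exit} of $X$.
A district of type $X$ has exactly one boundary edge on each exit and no others.
Conversely, any choice of one edge on each exit gives a district of type $X$.
There are at most $4^\ell$ types.

\begin{observation}\label{obs:one}
In any district-partition of $G$, at most one district has more than $\lfloor\ell/2\rfloor+1$ boundary edges.
\end{observation}

\begin{proof}
Contracting the districts gives a tree with at most $\ell$ leaves.
A tree with two vertices of degrees $j$ and $j'$ has at least $j+j'-2$ leaves.
\end{proof}

\begin{theorem}\label{thm:alg}
For every $\ell\ge2$, we have $\gamma(\ell)\le\max\{\alpha(\ell),\,1+\alpha(\lfloor\ell/2\rfloor)\}$.
Moreover, \wgm{} on trees with at most $\ell$ leaves is solvable in time $2^{O(k\ell)}n^\ell(cB)^{O(1)}$, where the hidden constants are absolute.
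\end{theorem}

\begin{proof}
We first compress the seat vectors by color coding~\cite{ayz}.
By~\cite{nss}, one can construct in time $2^{O(k)}c^{O(1)}$ a family of maps $C\setminus\{p\}\to[k]$ such that every set of at most $k$ candidates is mapped injectively by one of them.
Try each map.
The \emph{profile} of a collection of at most $k$ districts records the number of seats of $p$ and the total number of seats of each color.
There are $2^{O(k)}$ profiles.
We accept if $G$ has a partition with $k$ districts whose profile gives $p$ more seats than each color.
Such a partition is a solution, and every solution is accepted under some map.

Call a district \emph{small} if it has at most $\lfloor\ell/2\rfloor+1$ boundary edges in $G$.
For each directed edge $e$, let $P(e)$ be the set of profiles of partitions of $G_e$ into at most $k$ small districts.
We compute these sets in order of increasing $|G_e|$.
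Let $D$ be the district containing the head of $e$.
Its boundary consists of the reverse of $e$ and edges $f_1,\dots,f_j$ with $j\le\lfloor\ell/2\rfloor$.
The profiles obtainable with $D$ are the sums, of total at most $k$, of its seat and one profile from each $P(f_i)$.

There are $O(n)$ choices of $D$ with no node, and we try them directly.
For the others, enumerate the type $X$, the candidate $a$ who is awarded $D$, and the profiles $\phi_1,\dots,\phi_j$ used beyond the exits that do not contain $e$.
On the $i$th of these exits, list the outward edges $f$ with $\phi_i\in P(f)$.
We must decide whether one edge can be chosen from each list so that, for every $b\ne a$,
\[
w(D)[a]-w(D)[b]\ \ge\
\begin{cases}1&\text{if $b$ precedes $a$,}\\0&\text{otherwise.}\end{cases}
\]
By~\eqref{eq:votes}, each left side is a constant plus one term for each chosen edge.
After we add the constants to the first list, this is a query as in Lemma~\ref{lem:sums}, with $j$ lists and entries of $O(B)$ bits.
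If $j=0$, we evaluate it directly.
Computing all the sets $P(e)$ takes $2^{O(k\ell)}cn$ such queries per map.

By Observation~\ref{obs:one}, every partition of $G$ consists of one district $D$ and partitions of the trees $G_f$, $f\in\partial D$, into small districts.
We try the $O(n^2)$ choices of $D$ with no node directly.
We handle the rest as above, using $2^{O(k\ell)}c$ queries with at most $\ell$ lists each.

For fixed $\ell$ and any $\varepsilon>0$, Lemma~\ref{lem:sums} answers a query with $j\ge1$ lists in time $n^{\alpha(j)+\varepsilon}(cB)^{O(1)}$.
Since $\alpha$ is nondecreasing and at least $1$, the first claim follows.
Answering each query by exhaustive search instead takes time $n^j(\ell cB)^{O(1)}$.
As $1+\lfloor\ell/2\rfloor\le\ell$, this proves the second claim.
\end{proof}

\begin{corollary}\label{cor:main}
For every $\ell\ge2$,
\[
\alpha(\ell)\le\gamma_1(\ell)\le\gamma(\ell)\le\min\{\ell,\ \alpha(\ell)+1\}.
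\]
If $\alpha(\ell)\ge\lfloor\ell/2\rfloor+1$, then $\gamma_1(\ell)=\gamma(\ell)=\alpha(\ell)$.
For $\ell\ge3$, we have $\gamma(\ell)<\ell$ if and only if $\alpha(\ell)<\ell$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:leaf} and~\ref{thm:alg} with $\alpha(\lfloor\ell/2\rfloor)\le\min\{\alpha(\ell),\lfloor\ell/2\rfloor\}$.
For the last claim, note that $\lfloor\ell/2\rfloor+1<\ell$ when $\ell\ge3$.
\end{proof}

\section{Conclusion}

With ties broken by a priority order, the exponent $3\ell+O(1)$ of Fraser, Lavallee, and Sullivan can be lowered to $\ell$, at the cost of a larger dependence on $k$.
For $\ell\ge3$ and in the sense of Definition~\ref{def:exp}, it can be lowered further exactly when exhaustive search can be beaten for \prob{$\ell$-Orthogonal Vectors}.
Unless FPT $=$ W[1], taking the number of candidates as a parameter does not give an FPT algorithm, whether it replaces $k$ on paths or is added to $k+\ell$ on subdivided stars.
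For unit weights and a fixed number of candidates, the exponents $c+O(1)$ on paths and $2c+O(1)$ on trees are optimal up to the additive constants, unless \ssum{} is solvable in time $T^{1-\delta}m^{O(1)}$.

Some gaps remain.
Lemma~\ref{lem:sums} loses a factor $(cB)^{O(\ell)}$, so our equivalence is informative when $c$ and $B$ are small compared with $n$, for instance $n^{o(1)}$.
We do not know whether it extends to $c=\Theta(n)$.
We have not determined the additive constants in the exponents $c+O(1)$ and $2c+O(1)$.
Finally, Theorem~\ref{thm:double} uses an unbounded number of leaves, and it would be interesting to know how the exponent moves from $c$ to $2c$ as $\ell$ grows.

\end{document}
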